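# The Efficiency Bound in Additive Sample Selection Models with Endogeneity When the Instrument May Have Mass Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the additive sample selection model with an endogenous regressor, the existing oracle theorem requires continuously distributed instruments. This paper also covers mixed instruments and a class of discrete ones. The target is the effect of a scalar continuous covariate, and the selection index must be monotone in that covariate if the instrument has mass points. Under identification, density and first-stage smoothness conditions, a three-step estimator of the function and its gradient is asymptotically normal at all but countably many points. It has the oracle bias and the oracle uniform rate. With homoskedastic errors or inverse-variance weights, its variance is the oracle variance times the expected number of visits of an explicit random walk to its starting point. With normal errors, this variance is a local minimax lower bound for the kernel-smoothed target. The factor equals one exactly when the instrument's contribution to the selection index has no mass points. Purely discrete instruments need an overlap condition and an arithmetic condition. The latter holds for almost every configuration of five or more values. With four or fewer values, the oracle rate is unattainable.

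**Keywords:** Additive Regression, Sample Selection, Discrete Instruments, Generated Regressors, Efficiency Bound, Green Function

**JEL Classification Codes:** C14, C34, C36

## 1 Introduction

Variables that move people into a sample often have mass points. A benefit is zero for the ineligible, a time limit takes a few statutory values, and a subsidy is capped. Researchers who correct for selection and endogeneity with such instruments need to know how precise their estimates can be.

Ozabaci (n.d.) treats both problems in an additive nonparametric model. The main result there, Theorem 4.2, states that the effect $g_2(z)$ of an exogenous covariate and its gradient can be estimated as accurately as if all other functions were known. It assumes that the covariate and the propensity score have a joint density. In that model, a single mass point of the instrument breaks this assumption, because it puts positive probability on a curve.

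We show what replaces the oracle property. Start from a selected individual with covariate $z$, pass to another with the same propensity score, then to another with the same covariate as the second, and so on. With a continuous instrument this walk does not come back to $z$. With mass points it can. Let $G(z)$ be the expected number of visits to $z$, counting the start. Under the assumptions of Section 6.2 we prove three results.

1. A feasible estimator has the oracle bias and uniform rate. With homoskedastic errors or inverse-variance weights, its variance is $G(z)$ times the oracle variance, for the function and for the gradient. Sandwich standard errors remain valid under general heteroskedasticity.
2. With normal errors, no estimator of the same kernel-smoothed target has a smaller local minimax risk than the inverse-variance-weighted limit.
3. For a discrete instrument with overlap, an explicit arithmetic condition is necessary and sufficient for the oracle rate under normal errors.

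The conclusion of Ozabaci's theorem is the case $G=1$. Our assumptions on the design are mostly weaker: no derivatives of densities are needed in the continuous case, and the densities of the nuisance regressors may vanish at their endpoints. Our first-stage assumption is stronger, since it amounts to more than $5/2$ derivatives rather than two. Remark 6.8 relaxes it in the continuous case. We do not treat the second model of that paper, which has a discrete endogenous regressor.

Section 2 presents the model and the walk, and Section 3 the estimator. Section 4 states the theorems and Section 5 concludes. Assumptions and proofs are in the Appendix.

## 2 Methodology

The control function model comes from Newey, Powell and Vella (1999) and Das, Newey and Vella (2003). Oracle theorems for additive regression are due to Mammen, Linton and Nielsen (1999), Horowitz and Mammen (2004), and Horowitz, Klemelä and Mammen (2006). Ozabaci, Henderson and Su (2014) allow endogenous regressors. Mammen, Rothe and Schienle (2012) and Wu et al. (2026) study the error caused by generated covariates. The loss found here has a different source and is present even when the first stage is known.

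The closest result on the constant is that of Wahl (2014). Under an angle condition between the component spaces, he bounds the integrated variance by a multiple of the oracle variance. He removes the multiple under a Hilbert–Schmidt condition, which mass points violate. We find the exact pointwise constant, and we also treat designs with no angle condition between the covariate and the propensity score.

Several ideas are borrowed. Chains of instrument shifts are used for identification by Torgovitsky (2015) and D'Haultfœuille and Février (2015). Brinch, Mogstad and Wiswall (2017) use separability to obtain identification from a discrete instrument. Jochmans and Weidner (2019) express the variance of fixed effects on a finite network through its Laplacian. Diophantine approximation governs rates in boxcar deconvolution (Johnstone and Raimondo, 2004; De Canditiis and Pensky, 2006). Our proofs use alternating projections, as in Breiman and Friedman (1985), and a penalized inner product, as in Shang and Cheng (2013).

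### 2.1 Sample Selection Model with an Endogenous Regressor

The model is

$$
\begin{cases}
Y^*=g_1(X)+g_2(Z_1)+\varepsilon,\\
X=\pi_1(Z_1)+\pi_2(Z_2)+U,\\
D=1\{m_1(Z_1)+m_2(Z_2)>V\},\\
Y=DY^*.
\end{cases}\tag{2.1}
$$

We observe $(Y,D,X,Z)$, where $Z=(Z_1,Z_2)$, $X$ is scalar and $Z_1\in[0,1]$. The error $V$ is independent of $Z$ and has an unknown distribution function $F$. Put

$$T=m_1(Z_1),\qquad S=m_2(Z_2),\qquad R=T+S,\qquad P=E(D\mid Z)=F(R).$$

The restrictions $E(U\mid Z)=0$ and $E(\varepsilon\mid Z,U,D=1)=\lambda_1(P)+\lambda_2(U)$ give, on $\{D=1\}$,

$$Y=g_2(Z_1)+\lambda_1(P)+g_1(X)+\lambda_2(U)+e,\qquad E(e\mid X,Z,D=1)=0.\tag{2.2}$$

We normalize $\int_0^1g_2=0$ and write $\sigma^2(X,Z)$ for the conditional variance of $e$.

Let $\omega(X,Z)>0$ be a weight. The leading choices are $\omega=1$ and $\omega=\sigma^{-2}$. All densities are taken under the finite measure $Q(A)=E(D\omega1_A)$, and $\|\cdot\|$ is the norm of $L^2(Q)$. In particular, $f_Z$ is the density of $Z_1$ under $Q$. The law of $(Z_1,S)$ under $Q$ is

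$$q_0(z,s)\,dz\,ds+\sum_{k=1}^Jq_k(z)\,dz\,\delta_{s_k}(ds),\qquad s_1<\dots<s_J.\tag{2.3}$$

We call the instrument continuous if $J=0$, discrete if $q_0=0$, and mixed otherwise. When $J\ge1$ we assume $m_1'>0$. The decreasing case follows by reflection.

### 2.2 The Random Walk

Let $J\ge1$ and $I=m_1([0,1])$. Define $\tilde q_k(m_1(z))=q_k(z)/m_1'(z)$, with $\tilde q_k=0$ outside $I$. Let $f_T$ and $f_R$ be the densities of $T$ and $R$. The walk alternates between values $t$ of $T$ and values $r$ of $R$:

$$\Pr(t\to t+s_k)=\frac{\tilde q_k(t)}{f_T(t)},\qquad \Pr(r\to r-s_k)=\frac{\tilde q_k(r-s_k)}{f_R(r)}.$$

With the remaining probability, which comes from $q_0$, it is killed. Start it at the $T$-value $m_1(z)$ and let $p_j$ be the probability that it is there after $2j$ steps. Its Green function at the starting point is

$$G(z)=\sum_{j\ge0}p_j.\tag{2.4}$$

If $J=0$, set $p_0=1$ and $p_j=0$ for $j\ge1$, so that $G=1$. If $J\ge1$, then $p_1>0$ and $G(z)\ge1/(1-p_1)>1$.

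Call $z\in(0,1)$ *regular* if $f_Z$ is continuous at $z$ and, when $J\ge1$, the set $m_1(z)+\sum_k\mathbb Zs_k$ contains no endpoint of $I$ and no discontinuity of $f_T$ or $f_R$. Under our assumptions all but countably many points are regular.

With one mass point the factor is explicit:

$$G(z)=\frac{1}{1-Q(S=s_1\mid Z_1=z)\,Q(S=s_1\mid R=m_1(z)+s_1)}.$$

If both conditional probabilities are $0.7$, then $G(z)\approx1.96$.

### 2.3 Two Designs

**Design (a).** There is a constant $C$ such that $\|a(Z_1)-\bar a\|\le C\|a(Z_1)+b(P)\|$ for all $a$ and $b$, where $\bar a$ is the $Q$-average of $a(Z_1)$. This is the usual angle condition. It allows continuous and mixed instruments.

**Design (b).** The instrument is discrete and the gaps $\Delta_k=s_{k+1}-s_k$ are at most $|I|/2$. Put

$$\alpha=(\Delta_2/\Delta_1,\dots,\Delta_{J-1}/\Delta_1)\in\mathbb R^{J-2},$$

and let $[\![x]\!]$ be the sup-norm distance from $x$ to the integer lattice, with $[\![\cdot]\!]=0$ if $J\le2$. We require, for some $\eta>0$,

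$$\sum_{j=1}^N[\![j\alpha]\!]^{-2-\eta}=O(N).\tag{2.5}$$

## 3 Estimation

Let $\mathcal H$ consist of the quadruples $\theta=(a,b,c_1,c_2)$ with $a$ in the Sobolev space $H^2[0,1]$, $\int a=0$, and $b,c_1,c_2\in H^2(\mathbb R)$. The squared norm $\|\theta\|_{\mathcal H}^2$ is the sum of $\int(\xi^2+\xi''^2)$ over the four components $\xi$. For $W=(Z_1,P,X,U)$ write

$$\theta(W)=a(Z_1)+b(P)+c_1(X)+c_2(U).$$

The true value is $\theta_0=(g_2,\lambda_1,g_1,\lambda_2)$. Let $\hat\omega$ be the weight or a pilot estimate of it. The unweighted estimator has $\hat\omega=\omega=1$.

**1.a** Regress $D$ on a vector $L(Z)$ of $\kappa$ series terms and call the fitted values $\hat P_i$.

**1.b** Regress $X$ on $L(Z)$ and call the residuals $\hat U_i$. Put $\hat W_i=(Z_{1i},\hat P_i,X_i,\hat U_i)$.

**2** With $\rho=1/(\sqrt n\log n)$, compute the smoothing spline

$$\hat\theta=(\hat a,\hat b,\hat c_1,\hat c_2)=\arg\min_{\theta\in\mathcal H}\ \frac1n\sum_{i=1}^nD_i\hat\omega_i\{Y_i-\theta(\hat W_i)\}^2+\rho^2\|\theta\|_{\mathcal H}^2.$$

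**3** Fit a line locally to the curve $\hat a$:

$$(\hat g_2(z),\hat g_2'(z))=\arg\min_{\beta_0,\beta_1}\int_0^1\{\hat a(x)-\beta_0-\beta_1(x-z)\}^2K\Big(\frac{x-z}h\Big)dx.$$

Smoothing an undersmoothed fit a second time follows Horowitz, Klemelä and Mammen (2006). Steps 2 and 3 are the same for every type of instrument and do not use $G$.

Both final estimates have the form $\sum_il_iY_i$, with $l_i=0$ when $D_i=0$. For each, define the standard error by $\widehat{se}^2=\sum_il_i^2\{Y_i-\hat\theta(\hat W_i)\}^2$.

## 4 Asymptotic Properties

The first theorem gives the limit distribution and the second shows that its variance cannot be reduced. The third shows how far the arithmetic condition is needed. Let $\upsilon_{sj}=\int y^sK(y)^jdy$. The bandwidth satisfies $nh^4\to\infty$ and $nh^5=O(1)$.

The variance has a closed form in two cases.

- **(V1)** $\omega\sigma^2$ equals a constant $\tau^2$.
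- **(V2)** $J=0$, and $x\mapsto E(\omega^2\sigma^2\mid Z_1=x,D=1)/E(\omega\mid Z_1=x,D=1)$ is continuous at $z$, with value $\tau^2$.

**Theorem 4.1** *Let Assumptions A1–A5 hold and let $z$ be regular. Then $G(z)<\infty$ and the following hold.*

*(i) Under (V1) or (V2),*
$$\sqrt{nh}\Big[\hat g_2(z)-g_2(z)-\frac{\upsilon_{21}}2h^2g_2''(z)\Big]\xrightarrow{D}N\Big(0,\ G(z)\frac{\upsilon_{02}\tau^2}{f_Z(z)}\Big).$$

*(ii) Under (V1) or (V2),*
$$\sqrt{nh^3}\,[\hat g_2'(z)-g_2'(z)]\xrightarrow{D}N\Big(0,\ G(z)\frac{\upsilon_{22}\tau^2}{\upsilon_{21}^2f_Z(z)}\Big).$$

*(iii) $\sup_{x\in[0,1]}|\hat g_2(x)-g_2(x)|=O_P\big((nh/\log n)^{-1/2}+h^2\big)$.*

*(iv) Without (V1) or (V2), each of the bracketed differences in (i) and (ii), divided by its standard error, converges in distribution to $N(0,1)$.*

For $J=0$ and $\omega=1$, parts (i)–(iii) are the conclusions of Ozabaci's Theorem 4.2, whose printed statement omits the kernel constant $\upsilon_{02}$. For $J=0$, the weight $\omega=\sigma^{-2}$ replaces the conditional mean of $\sigma^2$ by its harmonic mean. This is smaller unless $\sigma^2$ is constant given $Z_1=z$.

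For $J\ge1$ the oracle formula understates the variance. In the example with $G\approx1.96$, an undersmoothed 95% interval built from that formula has limiting coverage of about 84%.

The local linear oracle and our estimator are both centered, to first order, at a smoothed value

$$\ell(\theta)=\frac1h\int\varphi\Big(\frac{x-z}h\Big)a(x)\,dx.\tag{4.1}$$

Here $\varphi=K$ for the function, and $\varphi(y)=yK(y)/\upsilon_{21}$ for $h$ times the gradient.

**Theorem 4.2** *Let $e$ be conditionally normal, let A1–A5 hold with $\omega=\sigma^{-2}$, and let $z$ be regular. For either choice of $\varphi$ and every $r_0>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\ell}\ \sup_{\|\theta-\theta_0\|_{\mathcal H}\le r_0}nh\,E_\theta\{\hat\ell-\ell(\theta)\}^2\ \ge\ G(z)\frac{\int\varphi^2}{f_Z(z)}.$$

*The infimum is over all estimators, including those that know $\sigma^2(\cdot)$ and the law of $(D,X,Z)$. Along every sequence $\theta$ in this ball, $\sqrt{nh}\,\ell(\hat\theta-\theta)$ converges to the centered normal law with this variance.*

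The inverse-variance-weighted oracle has variance $\int\varphi^2/f_Z(z)$. In the sense of Theorem 4.2, therefore, oracle efficiency is attainable if and only if $J=0$.

For the last theorem put $\Sigma_N=\sum_{j\le N}[\![j\alpha]\!]^{-2}$. Let $\mathcal C$ be the set of outcome functions, with $\int a=0$, whose components differ from those of $\theta_0$ by at most one in $C^2$ norm on their supports.

**Theorem 4.3** *Let the instrument be discrete with gaps at most $|I|/2$. Let $e$ be conditionally normal, let A1, A2, A3(i) and A4 hold, and fix $z\in[0,1]$.*

*(i) Some estimator of $g_2(z)$ has error $O_P(n^{-2/5})$ uniformly over $\mathcal C$ if and only if $\Sigma_N=O(N)$.*

*(ii) If $J\le4$, this condition fails for every configuration. If $J\ge5$, the stronger condition (2.5) holds for Lebesgue-almost every $\alpha$.*

This agrees with Pólya's recurrence theorem. For generic mass points the walk moves in a lattice slab of dimension $J-2$, and transience starts in dimension three. Special configurations fail for any $J$. For example, $g_2$ is not identified when the mass points of a discrete instrument are equally spaced.

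## 5 Conclusion

Under our assumptions, mass points in the instrument multiply the efficient variance by the Green function $G(z)$. One estimator attains this bound for continuous, mixed and suitable discrete instruments, with both control variables estimated. Its sandwich standard errors account for $G(z)$ without computing it. The results are asymptotic for a fixed design, and we claim no uniformity in the location of the mass points.

## References

Breiman, L., and Friedman, J. H. (1985), "Estimating Optimal Transformations for Multiple Regression and Correlation," *Journal of the American Statistical Association*, 80, 580-598.

Brinch, C. N., Mogstad, M., and Wiswall, M. (2017), "Beyond LATE with a Discrete Instrument," *Journal of Political Economy*, 125, 985-1039.

Das, M., Newey, W. K., and Vella, F. (2003), "Nonparametric Estimation of Sample Selection Models," *Review of Economic Studies*, 70, 33-58.

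De Canditiis, D., and Pensky, M. (2006), "Simultaneous Wavelet Deconvolution in Periodic Setting," *Scandinavian Journal of Statistics*, 33, 293-306.

D'Haultfœuille, X., and Février, P. (2015), "Identification of Nonseparable Triangular Models with Discrete Instruments," *Econometrica*, 83, 1199-1210.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59-79.

Horowitz, J. L., Klemelä, J., and Mammen, E. (2006), "Optimal Estimation in Additive Regression Models," *Bernoulli*, 12, 271-298.

Horowitz, J. L., and Mammen, E. (2004), "Nonparametric Estimation of an Additive Model with a Link Function," *Annals of Statistics*, 32, 2412-2443.

Jochmans, K., and Weidner, M. (2019), "Fixed-Effect Regressions on Network Data," *Econometrica*, 87, 1543-1560.

Johnstone, I. M., and Raimondo, M. (2004), "Periodic Boxcar Deconvolution and Diophantine Approximation," *Annals of Statistics*, 32, 1781-1804.

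Mammen, E., Linton, O., and Nielsen, J. (1999), "The Existence and Asymptotic Properties of a Backfitting Projection Algorithm under Weak Conditions," *Annals of Statistics*, 27, 1443-1490.

Mammen, E., Rothe, C., and Schienle, M. (2012), "Nonparametric Regression with Nonparametrically Generated Covariates," *Annals of Statistics*, 40, 1132-1170.

Newey, W. K., Powell, J. L., and Vella, F. (1999), "Nonparametric Estimation of Triangular Simultaneous Equations Models," *Econometrica*, 67, 565-603.

Ozabaci, D. (n.d.), "Additive Nonparametric Sample Selection Models with Endogeneity," preliminary working paper, University of Connecticut.

Ozabaci, D., Henderson, D. J., and Su, L. (2014), "Additive Nonparametric Regression in the Presence of Endogenous Regressors," *Journal of Business & Economic Statistics*, 32, 555-575.

Shang, Z., and Cheng, G. (2013), "Local and Global Asymptotic Inference in Smoothing Spline Models," *Annals of Statistics*, 41, 2608-2638.

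Torgovitsky, A. (2015), "Identification of Nonseparable Models Using Instruments with Small Support," *Econometrica*, 83, 1185-1197.

Wahl, M. (2014), "A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components," arXiv:1403.1088.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E., and Xie, Y. (2026), "On Regression with Estimated Covariates and Conditional Effects Given the Propensity Score," arXiv:2607.27685.

## 6 Appendix

### 6.1 List of Terms

- $\lesssim$ denotes inequality up to a constant.
- $|\cdot|_p$ is the Lebesgue $L^p$ norm on the relevant support. $\mathrm{TV}(u)$ is the total variation of $u$ extended by zero.
- $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(Q)$, where $\theta$ stands for $\theta(W)$. $\Pi_A$ is the projection on functions of a variable $A$.
- $\langle\theta,\tilde\theta\rangle_\rho=\langle\theta,\tilde\theta\rangle+\rho^2\langle\theta,\tilde\theta\rangle_{\mathcal H}$.
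- $\langle\theta,\tilde\theta\rangle_n=n^{-1}\sum_iD_i\hat\omega_i\theta(\hat W_i)\tilde\theta(\hat W_i)+\rho^2\langle\theta,\tilde\theta\rangle_{\mathcal H}$.
- For a continuous linear functional $\ell$ on $\mathcal H$, the representers $w$ and $\hat w$ satisfy $\ell(\theta)=\langle w,\theta\rangle_\rho=\langle\hat w,\theta\rangle_n$.
- $\delta_n=\max_i(|\hat P_i-P_i|+|\hat U_i-U_i|)$ and $\nu_n=n^{-1/10}\log n$.
- $\mathcal F$ is the $\sigma$-field generated by $\hat\omega$ and $(D_i,X_i,Z_i)_{i\le n}$.

### 6.2 Assumptions A

**Assumption A1.**

(i) The data are i.i.d., follow Section 2.1, and $X$ is bounded.

(ii) $g_2,m_1\in C^2[0,1]$, and $g_1,\lambda_1,\lambda_2$ extend to elements of $H^2(\mathbb R)$. The link $F$ is $C^2$ with $F'>0$ on a compact interval containing the range of $R$.

(iii) $\sigma^2$ is bounded away from zero and $E(e^4\mid X,Z,D=1)$ is bounded.

(iv) $\omega$ is bounded and bounded away from zero. The function $\hat\omega\ge0$ is independent of the sample, and $\sup|\hat\omega-\omega|=O_P(n^{-1/10})$.

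**Assumption A2.**

(i) Each of $Z_1,P,X,U$ has a bounded density whose support is a compact interval. The density $f_Z$ is bounded away from zero on $[0,1]$. The other three are at least a constant times the distance to the nearest endpoint. The densities of $Z_1$ and $P$ have finitely many discontinuities.

(ii) The pairs $(Z_1,X)$, $(Z_1,U)$, $(P,X)$ and $(P,U)$ have bounded densities.

(iii) (2.3) holds with $J<\infty$, $q_0$ bounded, and $q_1,\dots,q_J$ positive and Lipschitz on $[0,1]$. If $J\ge1$, then $m_1'>0$ on $[0,1]$.

**Assumption A3.**

(i) For all square-integrable components, with bars denoting $Q$-averages,
$$\|c_1(X)-\bar c_1\|+\|c_2(U)-\bar c_2\|\lesssim\|a(Z_1)+b(P)+c_1(X)+c_2(U)\|.$$

(ii) Design (a) or Design (b) holds.

**Assumption A4.** $\kappa\lesssim n^{1/5-\eta_1}$ for some $\eta_1>0$. The eigenvalues of $E(LL^\top)$ are bounded and bounded away from zero, and $\sup|L|^2\lesssim\kappa$. There are $\gamma_1,\gamma_2$ with
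$$\sup|P-L^\top\gamma_1|+\sup|E(X\mid Z)-L^\top\gamma_2|=o(n^{-1/2}).$$

**Assumption A5.** $K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and supported in $[-1,1]$. Also $nh^4\to\infty$ and $nh^5=O(1)$.

A3(i) together with Design (a) is the function-space form of the usual eigenvalue condition on the second step. Section 6.5 gives primitive conditions and an example. Univariate splines meet the approximation rate in A4 for functions of Hölder smoothness above $5/2$. One may use additive splines and mass-point indicators when $F$ is linear, or splines in $Z_1$ interacted with indicators when $Z_2$ is finitely supported.

### 6.3 Proofs of the First Two Theorems

The lemmas assume A1–A5. In Design (b), Lemmas 6.1–6.5 use only $\Sigma_N=O(N)$, except for the last claim of Lemma 6.1. This condition follows from (2.5) and implies $[\![j\alpha]\!]\gtrsim j^{-1/2}$.

**Lemma 6.1** *Let $a(Z_1)$ and $b(P)$ be square integrable, with $\int a=0$, and put $B=a(Z_1)+b(P)$. Let $u$ on $[0,1]$ satisfy $|u|_1\lesssim1$ and $\mathrm{TV}(u)\lesssim1/h$, where $h\le1$. Then:*

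*(i) $|\int ua|\lesssim h^{-1/2}\|B\|$.*

*(ii) $|a|_2\lesssim\|B\|+\|B\|^{4/5}\|a\|_{H^2}^{1/5}$ if $a\in H^2$.*

*(iii) In Design (a), $|a|_2\lesssim\|B\|$. In Design (b), $|\int ua|^2\lesssim h^{-1}(h|u|_2^2)^{\eta/(2+\eta)}\|B\|^2$.*

**Proof.** Note that $|u|_2^2\le|u|_1|u|_\infty\lesssim1/h$. In Design (a), $\int a=0$ gives $|a|_2\le|a-\bar a|_2\lesssim\|B\|$, and all claims follow.

In Design (b), put $A=a\circ m_1^{-1}$ and $B_k(t)=A(t)+b(F(t+s_k))$. Since $A(t+\Delta_k)-A(t)=B_k(t+\Delta_k)-B_{k+1}(t)$,

$$\int_{I\cap(I-\Delta_k)}\{A(t+\Delta_k)-A(t)\}^2dt\lesssim\|B\|^2.\tag{6.1}$$

Choose a smooth $\chi$, supported inside $I$, with $\sum_{l\in\mathbb Z}\chi(t+l\Delta_1)=1$. Define the periodic function $A^\circ(t)=\sum_l(\chi A)(t+l\Delta_1)$. On $I$,
$$A^\circ(t)-A(t)=\sum_l\chi(t+l\Delta_1)\{A(t+l\Delta_1)-A(t)\}.$$
Telescoping and (6.1) with $k=1$ give $|A^\circ-A|_2\lesssim\|B\|$. Hence (6.1) also holds for $A^\circ$. Each integration interval contains a full period, so Parseval's identity gives, for the Fourier coefficients $A_j$ of $A^\circ$,

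$$\sum_{j\ne0}|A_j|^2[\![j\alpha]\!]^2\lesssim\|B\|^2.\tag{6.2}$$

Let $\tilde u=(u/m_1')\circ m_1^{-1}$, so that $\int ua=\int\tilde uA$. This change of variables and its inverse preserve $|u|_1$, $|u|_2$ and $\mathrm{TV}(u)$ up to constants. The numbers $\tilde u_j=\int\tilde u(t)e^{2\pi ijt/\Delta_1}dt$ satisfy
$$|\tilde u_j|\lesssim\min\{1,(h|j|)^{-1}\},\qquad\sum_j|\tilde u_j|^2\lesssim|u|_2^2.$$
By (6.2) and Cauchy–Schwarz,

$$\Big|\int ua-A_0\int u\Big|^2\lesssim\Big(|u|_2^2+\sum_{j\ne0}|\tilde u_j|^2[\![j\alpha]\!]^{-2}\Big)\|B\|^2.\tag{6.3}$$

Split the sum into $|j|\le1/h$ and dyadic blocks beyond. Since $\Sigma_N=O(N)$, it is $O(1/h)$. Taking $u=1$ and $h=1$ gives $|A_0|\lesssim\|B\|$, so $A_0\int u$ can be dropped from (6.3). This proves (i).

Under (2.5) the same splitting gives $\sum_{j\ne0}|\tilde u_j|^2[\![j\alpha]\!]^{-2-\eta}\lesssim1/h$. Hölder's inequality then bounds the sum in (6.3) by a constant times $h^{-2/(2+\eta)}|u|_2^{2\eta/(2+\eta)}$, which proves (iii).

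Finally, $\sum j^4|A_j|^2\lesssim\|a\|_{H^2}^2$ and
$$\sum_{j\ne0}|A_j|^2\le\Big(\sum_{j\ne0}|A_j|^2/|j|\Big)^{4/5}\Big(\sum_j j^4|A_j|^2\Big)^{1/5}.$$
With (6.2) and $[\![j\alpha]\!]^2\gtrsim1/|j|$, this proves (ii). ∎

**Lemma 6.2** *If $\|\theta\|_\rho\le1$, then $|\theta(W)|\lesssim\rho^{-2/5}$ on the support of $Q$. Each component $\xi$ satisfies $|\xi'|_2\lesssim\rho^{-3/5}$ and $|\xi'|_\infty\lesssim\rho^{-4/5}$.*

**Proof.** On the supports, move the averages of $c_1$ and $c_2$ into $b$. This changes neither $\theta(W)$ nor any derivative. By A3(i),

$$\|c_1\|+\|c_2\|+\|B\|\lesssim\|\theta\|.\tag{6.4}$$

Put $\varsigma=\rho^{2/5}$. Scaling gives $\int_0^\varsigma\xi^2\lesssim\int_\varsigma^{2\varsigma}\xi^2+\varsigma^4\int_0^{2\varsigma}\xi''^2$. Apply this at both endpoints, and use the density bound in A2(i) elsewhere, to obtain
$$|\xi|_2^2\lesssim\varsigma^{-1}\|\xi\|^2+\varsigma^4|\xi''|_2^2.$$
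Since $|\xi''|_2\le1/\rho$, we get $|\xi|_2\lesssim\rho^{-1/5}$ whenever $\|\xi\|\lesssim1$. This covers $c_1$ and $c_2$, and also $a$ and $b$ in Design (a).

In Design (b), Lemma 6.1(ii) gives the same bound for $a$. It follows for $b=B-a$, because the density of $P$ is then bounded away from zero.

The claims now follow from the interpolation inequalities
$$|\xi'|_2\lesssim\varsigma^{-1}|\xi|_2+\varsigma|\xi''|_2,\qquad|\xi|_\infty\lesssim\varsigma^{-1/2}|\xi|_2+\varsigma^{1/2}|\xi'|_2,$$
the second applied to both $\xi$ and $\xi'$. ∎

**Lemma 6.3** *The first-step coefficients satisfy $|\hat\gamma_l-\gamma_l|=O_P(\sqrt{\kappa/n})$, $l=1,2$. For any $N\ge2$ vectors $x$ of norm at most one that depend only on the $Z_i$,*
$$\max_x|x^\top(\hat\gamma_l-\gamma_l)|=O_P(\sqrt{\log N/n}).$$
*Hence $\delta_n=O_P(n^{-2/5-\eta_2})$ for some $\eta_2>0$.*

**Proof.** The sample Gram matrix differs from its mean by $O_P(\kappa/\sqrt n)=o_P(1)$ in Frobenius norm. On the event that its eigenvalues are bounded above and below, the approximation error contributes a vector of norm $o(n^{-1/2})$ to $\hat\gamma_l-\gamma_l$. The rest is linear in the errors $D_i-P_i$ or $U_i$, which given the $Z_i$ are independent, centered and bounded.

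A variance calculation gives the first claim. Hoeffding's inequality and a union bound give the second. Taking $x$ proportional to $L(Z_i)$ gives $\delta_n=O_P(\sqrt{\kappa\log n/n})$. ∎

**Lemma 6.4** *Uniformly over $\|\theta\|_\rho,\|\tilde\theta\|_\rho\le1$:*

*(i) $\max_iD_i|\theta(\hat W_i)|\lesssim\rho^{-2/5}$ with probability tending to one;*

*(ii) $n^{-1}\sum_iD_i\{\theta(\hat W_i)-\theta(W_i)\}^2=O_P(\nu_n^2)$;*

*(iii) $\langle\theta,\tilde\theta\rangle_n-\langle\theta,\tilde\theta\rangle_\rho=O_P(\nu_n)$.*

*Consequently $\|\hat w-w\|_\rho=O_P(\nu_n)\|w\|_\rho$ uniformly in $\ell$.*

**Proof.** For $\xi\in H^2(\mathbb R)$,

$$|\xi(x+y)-\xi(x)-y\xi'(x)|\le|y|^{3/2}\|\xi''\|_{L^2(\mathbb R)}.\tag{6.5}$$

Since $\delta_n=o_P(\rho^{4/5})$, Lemma 6.2 gives (i).

The empirical distribution function of the selected $P_i$ converges uniformly at rate $n^{-1/2}$. Integration by parts therefore gives
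$$n^{-1}\sum_iD_ib'(P_i)^2\lesssim|b'|_2^2+O_P(n^{-1/2})(|b'|_\infty^2+|b'|_2|b''|_2)=O_P(\rho^{-6/5}).$$
The same holds for $c_2'(U_i)$. By (6.5), the square root of the left side of (ii) is $O_P(\delta_n\rho^{-3/5}+\delta_n^{3/2}\rho^{-1})=O_P(\rho^{1/5})$. This proves (ii).

Let $k_W$ represent evaluation at $W$ in $\langle\cdot,\cdot\rangle_\rho$. By Lemma 6.2, the independent operators $D_i\omega_i\,k_{W_i}\otimes k_{W_i}$ have Hilbert–Schmidt norm $O(\rho^{-4/5})$. Their average is thus within $O_P(\rho^{-4/5}n^{-1/2})=O_P(\nu_n)$ of its mean. With (ii) and A1(iv), this proves (iii).

The last claim follows from (iii) and $\langle\hat w-w,\theta\rangle_n=\langle w,\theta\rangle_\rho-\langle w,\theta\rangle_n$. ∎

**Lemma 6.5** *Put $x_1(w)=-\int w\lambda_1'(P)L\,dQ$ and $x_2(w)=\int w\lambda_2'(U)L\,dQ$. Uniformly in $\ell$ and in $\theta_0$ in a bounded subset of $\mathcal H$,*

$$\ell(\hat\theta-\theta_0)=\frac1n\sum_iD_i\hat\omega_i\hat w(\hat W_i)e_i+\sum_{l=1}^2x_l(w)^\top(\hat\gamma_l-\gamma_l)+o_P(n^{-1/2})\|w\|_\rho.\tag{6.6}$$

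*Moreover $|x_l(w)|\lesssim\min\{\|w\|,\sqrt\kappa\int|w|\,dQ\}$.*

**Proof.** The normal equations give, for every $\theta$,

$$\langle\hat\theta-\theta_0,\theta\rangle_n=\frac1n\sum_iD_i\hat\omega_i\theta(\hat W_i)\{e_i+\theta_0(W_i)-\theta_0(\hat W_i)\}-\rho^2\langle\theta_0,\theta\rangle_{\mathcal H}.\tag{6.7}$$

Take $\theta=\hat w$ and scale so that $\|w\|_\rho=1$. The last term is $O_P(\rho)$. By (6.5),
$$\theta_0(W_i)-\theta_0(\hat W_i)=-\lambda_1'(P_i)(\hat P_i-P_i)-\lambda_2'(U_i)(\hat U_i-U_i)+O(\delta_n^{3/2}).$$

We make three replacements in the linear terms.

- Replacing $\hat\omega_i\hat w(\hat W_i)$ by $\omega_iw(W_i)$ costs $O_P(\nu_n\delta_n)$, by Lemma 6.4.
- Replacing $\hat P_i-P_i$ by $L(Z_i)^\top(\hat\gamma_1-\gamma_1)$ and $\hat U_i-U_i$ by $-L(Z_i)^\top(\hat\gamma_2-\gamma_2)$ costs $o_P(n^{-1/2})$, by A4.
- The resulting sample version of $x_l(w)$ is within $O_P(\rho^{-2/5}\sqrt{\kappa/n})$ of $x_l(w)$, uniformly in $w$. This is the Hilbert–Schmidt bound applied to $D\omega\lambda_l'\,L\otimes k_W$. Replacing it costs $O_P(\rho^{-2/5}\kappa/n)$.

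All these errors, and also $\rho$ and $\delta_n^{3/2}$, are $o_P(n^{-1/2})$. The bounds on $x_l(w)$ follow from Cauchy–Schwarz and A4. ∎

**Lemma 6.6** *Let $A$ be a bounded variable with density $f_A$. Suppose $|u_h|\lesssim1/h$ and the image of the measure $|u_h|\,dQ$ under $A$ has a Lebesgue density bounded uniformly in $h$. Then $\|\Pi_Au_h\|=o(h^{-1/2})$.*

**Proof.** We have $|\Pi_Au_h|\lesssim\min(1/h,1/f_A)$. So $h\|\Pi_Au_h\|^2\lesssim\int_{f_A>0}\min(1,h/f_A)$, which tends to zero by dominated convergence. ∎

The next lemma identifies the variance.

**Lemma 6.7** *Let $z$ be regular and let $\ell$ be given by (4.1), with $\varphi\neq0$ Lipschitz and supported in $[-1,1]$. Put $\Lambda=\int\varphi^2/f_Z(z)$ and $u_0=\varphi((Z_1-z)/h)/\{hf_Z(Z_1)\}$. Then:*

*(i) $G(z)<\infty$, and both $h\|w\|_\rho^2$ and $h\|w\|^2$ tend to $\Lambda G(z)$.*

*(ii) For each $\zeta>0$ there are $v=v_n\in\mathcal H$, with $C^2$ components, such that*
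$$\limsup_n h^{1/2}\|w-v\|_\rho\le\zeta,\qquad\int|v|\,dQ=O(1),\qquad\|v\|_{\mathcal H}=O(h^{-5/2}).$$

*(iii) If $J=0$, then $\|w-u_0\|=o(h^{-1/2})$.*

**Proof.** Define $u_{2j+1}=\Pi_Ru_{2j}$ and $u_{2j+2}=\Pi_{Z_1}u_{2j+1}$. Conditional expectations contract $L^1(Q)$, so $\int|u_j|\,dQ\le\int|\varphi|$.

*Step 1: the projections follow the walk.* Let $J\ge1$, and put $h_1=hm_1'(z)$ and $\psi(y)=\varphi(y/h_1)/h_1$. Attach to the states of the walk the bumps
$$\beta_t=\psi(T-t)/f_T(t),\qquad\beta_r=\psi(R-r)/f_R(r).$$
Let $\mu_j$ be the finitely supported sub-probability law of the walk after $j$ steps. We claim that, for each fixed $j$,

$$\Big\|u_j-\sum_y\mu_j(y)\beta_y\Big\|=o(h^{-1/2}),\quad\text{and this is }O(h^{1/2})\text{ if }q_0=0.\tag{6.8}$$

For $j=0$, this follows from a Taylor expansion of $m_1$ and the continuity of $f_Z$ at $z$. If $q_0=0$, then $f_Z$ is Lipschitz, so the difference is bounded and supported on a set of measure $O(h)$.

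For the induction step, use the exact formulas
$$\Pi_R(\beta_t1\{S=s_k\})=\frac{\psi(R-s_k-t)\,\tilde q_k(R-s_k)}{f_T(t)f_R(R)},\qquad\Pi_{Z_1}(\beta_r1\{S=s_k\})=\frac{\psi(T+s_k-r)\,\tilde q_k(T)}{f_R(r)f_T(T)}.$$
Evaluate the densities at the center of each bump. The right sides become $\Pr(t\to t+s_k)\beta_{t+s_k}$ and $\Pr(r\to r-s_k)\beta_{r-s_k}$. The second is zero for small $h$ if $r-s_k\notin I$.

By regularity the relative error is $o(1)$. If $q_0=0$, it is $O(h)$, because all these densities are Lipschitz near the states. The part where $S$ is not a mass point has projection of norm $o(h^{-1/2})$, by Lemma 6.6 and the boundedness of $q_0$. Projections do not enlarge earlier errors, so (6.8) follows.

If $J=0$, Lemma 6.6 gives $\|u_j\|=o(h^{-1/2})$ for all $j\ge1$. The only bump is then $\varphi((Z_1-z)/h)/\{hf_Z(z)\}$, which is within $o(h^{-1/2})$ of $u_0$.

Bumps at distinct $T$-states are eventually disjoint, and $h\|u_0\|^2\to\Lambda$. The operator $\Pi_{Z_1}\Pi_R\Pi_{Z_1}$ is self-adjoint. In all cases, therefore,

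$$h\langle u_{2i},u_{2j}\rangle=h\langle u_0,u_{2(i+j)}\rangle\to\Lambda p_{i+j}.\tag{6.9}$$

*Step 2: $G(z)$ is finite.* Put $w_M=\sum_{j<M}(u_{2j}-u_{2j+1})$ and $G_M=\sum_{j<M}p_j$. Then $\Pi_Rw_M=0$ and $\Pi_{Z_1}w_M=u_0-u_{2M}$. Hence, for $B=a(Z_1)+b(P)$,

$$\langle u_0,a\rangle=\langle w_M,B\rangle+\langle u_{2M},a\rangle.\tag{6.10}$$

By (6.9),

$$h\|w_M\|^2=h\Big\langle u_0-u_{2M},\sum_{j<M}u_{2j}\Big\rangle\to\Lambda(2G_M-G_{2M}).\tag{6.11}$$

Apply Lemma 6.1(i) with $u=u_0f_Z$, $B=w_M$, and $a$ equal to $\sum_{j<M}u_{2j}$ minus its Lebesgue integral. That integral is $O(1)$ for fixed $M$. In the limit,
$$G_M^2\lesssim2G_M-G_{2M}\le G_M,$$
with a constant independent of $M$. Thus $G(z)<\infty$ and $p_j\to0$.

*Step 3: the last term of (6.10) is small.* We claim that

$$\lim_{M\to\infty}\limsup_n\ h^{1/2}\sup_{\|\theta\|_\rho\le1}|\langle u_{2M},a\rangle|=0.\tag{6.12}$$

In Design (a), $\|a\|\lesssim1$ by (6.4) and Lemma 6.1(iii). Since $h\|u_{2M}\|^2\to\Lambda p_{2M}$, the claim follows.

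In Design (b), put $\tilde u=\sum_t\mu_{2M}(t)\psi(\cdot-t)$. By (6.8) and the Lipschitz property of $f_T$, we have $\|u_{2M}-\tilde u(T)/f_T(T)\|=O(h^{1/2})$. Since $|a|_2\lesssim\rho^{-1/5}$ and $h\rho^{-1/5}\to0$,
$$\langle u_{2M},a\rangle=\int\tilde u\cdot(a\circ m_1^{-1})+o(h^{-1/2}).$$
The measure $\mu_{2M}$ has mass one. So $|\tilde u|_1\lesssim1$, $\mathrm{TV}(\tilde u)\lesssim1/h$ and $\limsup_n h|\tilde u|_2^2\lesssim p_{2M}$, all with constants independent of $M$. Lemma 6.1(iii) and (6.4) bound the upper limit in (6.12) by a constant times $p_{2M}^{\eta/(4+2\eta)}$. This proves the claim.

*Step 4: approximation of $w$.* Fix $M$. In $w_M$, replace each $u_j$ by its sum of bumps. Then replace $\varphi$ by a smooth $\tilde\varphi$ supported in $[-1,1]$. Call the result $v$. It satisfies
$$\limsup_nh^{1/2}\|w_M-v\|\le C_M|\varphi-\tilde\varphi|_2.$$

To regard $v$ as an element of $\mathcal H$, subtract from its $Z_1$-component the integral of that component, which is $O(1)$. Add the same constant, times a fixed smooth cutoff equal to one on the support of $P$, to its $P$-component. Then $\int|v|\,dQ=O(1)$ and $\|v\|_{\mathcal H}=O(h^{-5/2})$. By A5, $\rho\|v\|_{\mathcal H}=o(h^{-1/2})$. By A2(ii) and Lemma 6.6, $\|\Pi_Xv\|+\|\Pi_Uv\|=o(h^{-1/2})$.

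For $\|\theta\|_\rho\le1$, write $\theta(W)=B+c_1+c_2$ as in (6.4). Since $\ell(\theta)=\langle u_0,a\rangle$, equation (6.10) gives
$$\langle w-v,\theta\rangle_\rho=\langle w_M-v,B\rangle+\langle u_{2M},a\rangle-\langle v,c_1+c_2\rangle-\rho^2\langle v,\theta\rangle_{\mathcal H}.$$
The last two terms are uniformly $o(h^{-1/2})$. Choose $M$ large, using (6.12), and then $\tilde\varphi$ close to $\varphi$. Taking the supremum over $\theta$ proves (ii).

Part (i) follows from (6.11), since $2G_M-G_{2M}\to G(z)$ and $\rho\|w\|_{\mathcal H}\le\|w-v\|_\rho+\rho\|v\|_{\mathcal H}$. Part (iii) holds because $\|w_M-u_0\|=o(h^{-1/2})$ when $J=0$. ∎

**Proof of Theorem 4.1.**

*Parts (i) and (ii).* For small $h$, both $\hat g_2(z)$ and $h\hat g_2'(z)$ equal $\ell(\hat\theta)$, for the two choices of $\varphi$. By Taylor expansion, the corresponding values of $\ell(\theta_0)$ are
$$g_2(z)+\tfrac12\upsilon_{21}h^2g_2''(z)+o(h^2)\qquad\text{and}\qquad hg_2'(z)+o(h^2).$$
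The remainders are negligible because $nh^5=O(1)$.

With $v$ from Lemma 6.7, $|x_l(w)|\lesssim\sqrt\kappa\int|v|\,dQ+\|w-v\|$. Since $\kappa h\to0$ and $\zeta$ is arbitrary, $|x_l(w)|=o(h^{-1/2})$. Lemmas 6.3 and 6.5 now give
$$\ell(\hat\theta-\theta_0)=\sum_il_ie_i+o_P((nh)^{-1/2}),\qquad l_i=n^{-1}D_i\hat\omega_i\hat w(\hat W_i).$$

Given $\mathcal F$, the summands are independent and centered, with total variance $\Omega_n=\sum_il_i^2\sigma_i^2$. By Lemma 6.4 and Chebyshev's inequality,
$$nh\,\Omega_n=\frac hn\sum_iD_i\omega_i^2\sigma_i^2w(W_i)^2+o_P(1)=h\int w^2\omega\sigma^2\,dQ+o_P(1),$$
because the middle sum has variance $O(\rho^{-4/5}/n)$. By Lemma 6.7, $h\int w^2\omega\sigma^2\,dQ$ stays between positive constants, and it tends to $\tau^2\Lambda G(z)$ under (V1) or (V2). Also $\max_il_i^2/\Omega_n=O_P(\rho^{-4/5}/n)=o_P(1)$. Lyapunov's theorem, applied conditionally, gives $\Omega_n^{-1/2}\sum_il_ie_i\xrightarrow{D}N(0,1)$.

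*Part (iv).* By Lemma 6.4(i), the noise term of (6.7), viewed as a functional of $\theta$, has conditional mean squared norm $O_P(\rho^{-4/5}/n)$. Hence
$$\|\hat\theta-\theta_0\|_\rho=O_P(\rho^{-2/5}n^{-1/2}+\delta_n+\rho)=o_P(\rho^{2/5}).$$
By Lemma 6.4(i) again, the residuals differ from the $e_i$ by $o_P(1)$, uniformly over selected $i$. The sum $\sum_il_i^2(e_i^2-\sigma_i^2)$ has conditional variance $O(\sum_il_i^4)=o_P(\Omega_n^2)$. So $\widehat{se}^2/\Omega_n\to1$ in probability.

*Part (iii).* For $x\in[0,1]$ we have $\hat g_2(x)=\int u_x\hat a$, where $u_x(y)$ is $h^{-1}K((y-x)/h)$ times an affine function of $(y-x)/h$. The moment matrices in Step 3 are uniformly nonsingular, since at least half of the window lies in $[0,1]$. Thus
$$|u_x|_1\lesssim1,\qquad\mathrm{TV}(u_x)\lesssim1/h,\qquad|u_x-u_{x'}|_\infty\lesssim|x-x'|/h^2.$$
The weights reproduce linear functions, so the bias is uniformly $O(h^2)$. By Lemma 6.1(i) and (6.4), the representers satisfy $\sup_x\|w_x\|_\rho\lesssim h^{-1/2}$.

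Comparing the objective in Step 2 at $\hat\theta$ and at zero gives $|\hat a|_2=O_P(1/\rho)$. It is therefore enough to consider an equally spaced grid of $n^3$ points. On this grid the last two terms of (6.6) are $O_P(\sqrt{\log n/(nh)})$, by Lemma 6.3.

For the first term, truncate the $e_i$ at $n^{0.26}$. By the fourth moment bound, with probability tending to one no $e_i$ is changed. The conditional mean of $\sqrt{nh}\sum_il_ie_i$ changes by $O_P(n^{-0.28})$. With probability tending to one, uniformly on the grid, this normalized sum has bounded conditional variance and summands of size $O(n^{-0.24}\rho^{-2/5})=o(1/\log n)$. Bernstein's inequality and a union bound make its maximum $O_P(\sqrt{\log n})$. ∎

**Remark 6.8** Suppose $J=0$, the four marginal densities are bounded away from zero, $f_Z$ is Lipschitz, $K\in C^2(\mathbb R)$ and $h\asymp n^{-1/5}$. Then parts (i), (ii) and (iv) hold without A4, for any $\mathcal F$-measurable first step with $\delta_n=O_P(n^{-2/5-\eta_2})$, $\eta_2>0$.

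To see this, take $v$ to be the single bump. Then $\|u_0-v\|$, $\|\Pi_Pv\|$, $\|\Pi_Xv\|$, $\|\Pi_Uv\|$ and $\rho\|v\|_{\mathcal H}$ are all $O(1)$. So $\|w-v\|_\rho=O(1)$ and $\int|w|\,dQ=O(1)$. Lemma 6.4 uses only the rate of $\delta_n$, and it gives $n^{-1}\sum_iD_i|\hat w(\hat W_i)|=O_P(\log n)$. The first-step term in (6.7) is thus $O_P(\delta_n\log n)=o_P(n^{-2/5})$. The rest of the proof is unchanged.

**Proof of Theorem 4.2.** Take $v$ from Lemma 6.7(ii), with $\zeta\le1$, and consider $\theta_t=\theta_0+t\sqrt{h/n}\,v$ for $|t|\le t_1$. These points eventually lie in the ball, because $\|\theta_t-\theta_0\|_{\mathcal H}=O((nh^4)^{-1/2})$.

With $\omega=\sigma^{-2}$, the Fisher information of the sample about $t$ is $h\|v\|^2$. The derivative of $\sqrt{nh}\,\ell(\theta_t)$ is $h\langle w,v\rangle_\rho$. Use the prior density $t_1^{-1}\cos^2(\pi t/(2t_1))$, whose information is $\pi^2/t_1^2$. The van Trees inequality (Gill and Levit, 1995) gives, for every estimator,

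$$\sup_{|t|\le t_1}nh\,E_{\theta_t}\{\hat\ell-\ell(\theta_t)\}^2\ge\frac{(h\langle w,v\rangle_\rho)^2}{h\|v\|^2+\pi^2/t_1^2}.$$

By Lemma 6.7, both $h\langle w,v\rangle_\rho$ and $h\|v\|^2$ are eventually within $O(\zeta)$ of $\Lambda G(z)$. Let $n\to\infty$, then $t_1\to\infty$ and $\zeta\to0$. This proves the bound.

The limit law of $\ell(\hat\theta-\theta_0)$ derived above uses $\theta_0$ only through a bound on $\|\theta_0\|_{\mathcal H}$. Here (V1) holds with $\tau^2=1$, which proves the last assertion. ∎

### 6.4 Proof of Theorem 4.3

*Sufficiency in (i).* Let $\Sigma_N=O(N)$. Take $h=n^{-1/5}$ and a kernel as in A5. The elements of $\mathcal C$ have extensions that are bounded in $\mathcal H$. By Lemma 6.1(i) and (6.4), $\|w_z\|_\rho\lesssim h^{-1/2}$. Every term of (6.6) is then $O_P((nh)^{-1/2})$ and the bias is $O(h^2)$, uniformly over $\mathcal C$.

*Necessity in (i).* Set $\Delta_1=1$ if $J=1$. For numbers $y_j\ge0$ with $\sum_{j\le N}y_j=\zeta N^{-2}$, define
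$$A(t)=\sum_{j=1}^Ny_j\cos\frac{2\pi j(t-m_1(z))}{\Delta_1},\qquad\bar A=\int_0^1A(m_1(x))\,dx.$$
Add $A(T)-\bar A$ to $g_2(Z_1)$, and add $\bar A-A(R-s_1)$ to $\lambda_1(P)$. For small fixed $\zeta>0$ the result lies in $\mathcal C$, for every $N$.

The integral in $x$ of each cosine is less than one, and it tends to zero as $j\to\infty$ by the Riemann–Lebesgue lemma. So $g_2(z)$ changes by at least a constant times $\zeta N^{-2}$. On $\{S=s_k\}$ the regression function changes by $A(T)-A(T+s_k-s_1)$. By Parseval's identity, the Kullback–Leibler divergence between the two sample laws is at most a constant times
$$n\sum_jy_j^2[\![j\alpha]\!]^2.$$

If some $[\![j\alpha]\!]$ is zero, put all the weight on that $j$. The laws coincide and $g_2(z)$ is not identified.

Otherwise take $y_j=\zeta N^{-2}[\![j\alpha]\!]^{-2}/\Sigma_N$ and $n=\lceil N^4\Sigma_N\rceil$. The divergence is $O(\zeta^2)$, so for small $\zeta$ Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, any estimator therefore errs by at least half the separation with probability at least $1/4$. Since $n^{2/5}N^{-2}\ge(\Sigma_N/N)^{2/5}$, the rate $n^{-2/5}$ is impossible when $\Sigma_N/N$ is unbounded.

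*Part (ii), $J\le4$.* If $J\le2$, then $\Sigma_N=\infty$. For $J=3,4$, divide the torus into at most $M^2$ boxes of side $1/M$. One box contains at least $(N+1)/M^2$ of the points $j\alpha$, $0\le j\le N$. Subtract the smallest index in that box. For $M^2\le N/2$, this gives at least $N/(2M^2)$ indices $1\le j\le N$ with $[\![j\alpha]\!]\le1/M$.

Now $[\![x]\!]^{-2}\gtrsim\sum_MM^21\{[\![x]\!]\le1/M\}$, where the sum is over powers of two. Hence $\Sigma_N\gtrsim N\log N$.

*Part (ii), $J\ge5$.* Put $d=J-2\ge3$. We prove (2.5) with $\eta=1/2$. By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $\operatorname{dist}(k^\top\alpha,\mathbb Z)\gtrsim|k|^{-d-1}$ for all nonzero $k\in\mathbb Z^d$.

The indicator of $[\![x]\!]\le1/(2M)$ is at most a constant times $M^{-d}$ times a product of $d$ Fejér kernels of order $M$. Expanding the product and summing the geometric series in $j$ gives
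$$\#\Big\{j\le N:[\![j\alpha]\!]\le\frac1{2M}\Big\}\lesssim M^{-d}\Big(N+\sum_{0<|k|_\infty<M}\frac1{\operatorname{dist}(k^\top\alpha,\mathbb Z)}\Big)\lesssim M^{-d}(N+M^{2d+1}).$$

Put $r_N=N^{-1/(2d+1)}$. Summing over dyadic $M\le1/r_N$, the terms of (2.5) with $[\![j\alpha]\!]>r_N$ contribute at most a constant times $N\sum_MM^{5/2-d}=O(N)$.

For the other terms, let $\alpha$ be uniform on a unit cube. Each $j\alpha$ is then uniform on the torus, so
$$E\Big[\frac1N\sum_{j\le N}[\![j\alpha]\!]^{-5/2}1\{[\![j\alpha]\!]\le r_N\}\Big]\lesssim r_N^{d-5/2}.$$
This is summable over dyadic $N$. So (2.5) holds along dyadic $N$ for almost every $\alpha$. Monotonicity of the sum in (2.5) extends it to all $N$. ∎

### 6.5 Primitive Conditions for Assumption A3

Assume A1 and A2.

*Mixed instruments.* Suppose $J\ge1$ and $q_0$ is bounded away from zero on $[0,1]\times I_0$ for a nondegenerate interval $I_0$. Then Design (a) holds. To see this, put $A=a\circ m_1^{-1}$. If $|t-t'|\le|I_0|/2$, the set of $r$ with $r-t,r-t'\in I_0$ has length at least $|I_0|/2$. Integrating
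$$\{A(t)-A(t')\}^2\le2\{A(t)+b(F(r))\}^2+2\{A(t')+b(F(r))\}^2$$
over these $(t,t',r)$ bounds $\iint_{|t-t'|\le|I_0|/2}\{A(t)-A(t')\}^2$ by a constant times $\|a+b\|^2$. Chaining finitely many overlapping short intervals then bounds the variance of $A$.

*Condition A3(i).* Suppose $U$ and $Z$ are independent under normalized $Q$. Suppose also that $\pi(Z)=\pi_1(Z_1)+\pi_2(Z_2)$ has a bounded density, supported on an interval and positive inside it. Let $\mathcal A$ be the closure of the functions $a(Z_1)+b(P)$ in $L^2(Q)$. Then A3(i) holds if $\pi(Z)\notin\mathcal A$.

Indeed, $X$ is bounded and has bounded conditional densities given $Z$ and given $U$, so the corresponding conditional expectation operators are Hilbert–Schmidt. Consider the map that adds an element of $\mathcal A$ to centered functions $c_1(X)$ and $c_2(U)$. Its Gram operator is the identity plus a compact operator. It is therefore bounded below if it is injective.

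If the sum is zero, then $c_1(y+u)+c_2(u)$ is almost everywhere a function of $y$ on a rectangle. Taking the mixed distributional derivative shows that $c_1$ is affine. Its slope times $\pi(Z)$ then lies in $\mathcal A$. So the slope is zero, and all three terms vanish.

*The rank condition in Design (b).* With $t_0=\min I$ and $B_k$ as in Lemma 6.1, every $B=a+b$ satisfies
$$\int_{t_0+\Delta_1}^{t_0+\Delta_1+\Delta_2}(B_2-B_1)\,dt=\int_{t_0}^{t_0+\Delta_1}(B_3-B_2)\,dt.$$
One checks this with an antiderivative of $b\circ F$, and it extends to $\mathcal A$ by continuity. Suppose $\pi_2(Z_2)=\pi_{2k}$ on $\{S=s_k\}$. Then $\pi(Z)\notin\mathcal A$ whenever the three points $(s_k,\pi_{2k})$, $k=1,2,3$, are not collinear.

*An example.* Let $Z_1$, $V$, $U$ and $Z_2$ be independent and uniform on $[0,1]$, $[0,1]$, $[-1,1]$ and $\{1,\dots,5\}$, respectively. Take
$$m_1(z)=(1+z)/4,\qquad m_2(k)=s_k\in[0,1/8],\qquad\pi(Z)=Z_1+\tfrac121\{Z_2=2\},$$
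with $s_1<\dots<s_5$. Let $\omega=\hat\omega=1$, and let the outcome equation satisfy A1. Let $L$ consist of $Z_1$ and the five indicators of $Z_2$. Then A1–A4 hold for almost every $(s_1,\dots,s_5)$.
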